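# The Optimal Local Superlinear Rate for Solving Nonlinear Equations with Limited Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast $d$ nonlinear equations can be solved locally when the system is the average of $m\ge2$ maps held by different machines, and each machine broadcasts $kd$ bits per round. We assume a sufficiently accurate initial point and initial Jacobian estimators, and $8\le k\le d/\log_2(md)$. For fixed $m$, the best worst-case number of correct bits after $t$ rounds, over all randomized protocols, is

$$k\big[t-n+n(1+1/n)^{-t}\big]\pm\mathcal O(t),$$

where $n=d$ for general Jacobians and $n=(d+1)/2$ for symmetric ones. For $d/k\ll t\ll d$, the optimal error is therefore $2^{-(1+o(1))kt^2/(2d)}$ for general equations and $2^{-(1+o(1))kt^2/d}$ for minimization. In this model and range, the exponent $kt^2/d$ of block quasi-Newton methods is thus an information-theoretic limit. A quantized block good Broyden's method attains the rate. The lower bound holds already for well-conditioned affine systems and allows arbitrary messages and local computation. It rests on inequalities for volumes of plane sections, including one for Lagrangian planes that we prove here.

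## 1 Introduction

We study the system

$$F(x)\overset{\rm def}=\frac1m\sum_{i=1}^mF_i(x)=0,\tag{1}$$

where each $F_i:\mathbb R^d\to\mathbb R^d$ is differentiable and known only to machine $i$. This covers distributed minimization, where $F_i$ is the gradient of a local loss, as well as distributed games and fixed-point problems.

Newton's method converges quadratically near a nondegenerate root, but each step requires every machine to send a $d\times d$ Jacobian. Quasi-Newton methods such as Broyden's [3] instead correct a Jacobian estimator by low-rank terms. Rodomanov and Nesterov [22] proved rates of the form $\exp(-ct^2)$ for greedy updates in minimization. Ye et al. [29] obtained the rate $(1-1/d)^{t(t-1)/4}$ for nonlinear equations. Using the block update of Gower and Richtárik [12], Liu et al. [17] improved this to $(1-k/d)^{t(t-1)/4}$ by refreshing $k$ columns per iteration. Block methods for symmetric Jacobians have an exponent of the same order $kt^2/d$ [16].

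Is this exponent the best that a block of information can buy? With exact real numbers it is not. Copying columns cyclically solves an affine system in finitely many steps, and even the classical Broyden's method is $2d$-step quadratically convergent [10]. However, the case for block updates in [17] is data movement and parallel computing, and these costs are measured in bits. We therefore ask for the best possible rate when a round carries $kd$ bits per machine.

Several distributed methods learn derivatives from compressed or partial messages [1, 14, 18, 21, 23]. The lower bounds that we know in the literature do not determine their best superlinear rate:

- Tsitsiklis and Luo [27] show that accuracy $\epsilon$ needs $\Omega(d\log(1/\epsilon))$ bits; see also [11]. This only caps the number of correct bits at $\mathcal O(kt)$.
- The quadratic bounds of [6, 28] concern exact solutions or problems without a condition number bound.
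- Arjevani and Shamir [2] prove linear-rate bounds under a span assumption, and an unrestricted bound for one round.
- The bounds of [7, 26] count matrix–vector products.

Let $n=d$ for general Jacobians and $n=(d+1)/2$ for symmetric Jacobians, and define

$$\theta\overset{\rm def}=\frac n{n+1},\qquad \Psi_t\overset{\rm def}=k\sum_{s=1}^t(1-\theta^s)=k\big[t-n(1-\theta^t)\big].\tag{2}$$

We show that $\Psi_t$ is the optimal exponent, up to a term linear in $t$. Table 1 compares the results, and our contributions are the following.

- We prove that no randomized protocol with $kd$ bits per machine and round can guarantee more than $\Psi_t+\mathcal O(t\log m)$ correct bits (Theorem 5.4). The hard instances are affine and well conditioned. In the symmetric case they come from strongly convex quadratics.
- We give a quantized block Broyden's method with shared randomness. Under the local Assumptions 2.1 and 2.2 with $\sigma=2^{-8}$, and for $8\le k\le d/\log_2(md)$, it obtains at least $\max\{2t,\Psi_t-23t\}$ correct bits with probability at least $1/2$ (Theorem 4.2 and Corollary 5.5). For fixed $m$, this matches the lower bound, including the leading constant in the superlinear regime.
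- We prove a Lagrangian analogue of the Busemann–Straus–Grinberg inequality (Theorem 5.1). It shows that symmetry of the Jacobian improves the optimal exponent by a factor of exactly $2+o(1)$ when $d/k\ll t\ll d$.

**Table 1:** Number of correct bits, $\log_2(1/\text{relative error})$, after $t$ rounds. Each method is under its own local assumptions. Rows two and three are for large $t$, with all machines using the same columns.

| Method | Message per machine and round | Correct bits |
|---|---|---|
| Quantized Newton [1] (condition number $\kappa$) | $\mathcal O(d^2\log(d\kappa))$ bits | $\Omega(t)$ |
| Randomized good Broyden [29] | $\mathcal O(d)$ real numbers | $\Omega(t^2/d)$ |
| Block good Broyden [17] | $\mathcal O(kd)$ real numbers | $\Omega(kt^2/d)$ |
| Algorithm 1, $8\le k\le d/\log_2(md)$ | $kd$ bits | $\ge\Psi_t-23t$ |
| Any protocol, worst case | $kd$ bits | $\le\Psi_t+\mathcal O(t\log m)$ |

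**Paper Organization.** Section 2 gives the model and the assumptions. Section 3 studies a quantized block update for a fixed matrix, and Section 4 turns it into a solver. Section 5 gives the lower bound. Section 6 discusses the resulting rate, and Section 7 concludes. The proofs are in the appendix.

## 2 Preliminaries

Throughout, $d\ge2$, $m\ge2$ and $k\ge1$ are integers. Logarithms have base two, and $\mathcal O(\cdot)$ hides absolute constants. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $a_+=\max\{a,0\}$. The Lebesgue measure of a set $E$, in the dimension given by the context, is $|E|$. The unit ball of $\mathbb R^j$ has volume $\omega_j$.

Let $J_i(x)$ be the Jacobian of $F_i$. It belongs to a known space $\mathcal M$, which is either $\mathbb R^{d\times d}$ (the *general case*) or the symmetric matrices (the *symmetric case*). In both cases $\dim\mathcal M=nd$.

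All machines know a point $x_0$, a radius $r_0>0$, a parameter $\sigma\in(0,1/2]$, vectors $g_{i,0}$, and matrices $B_{i,0}\in\mathcal M$. We put $B_0=\frac1m\sum_iB_{i,0}$.

**Assumption 2.1.** We have $\|B_0^{-1}\|\le1$, and (1) has a solution $x_*$ such that, for all $i$,

$$\|x_0-x_*\|\le r_0,\qquad\|F_i(x_0)-g_{i,0}\|\le r_0,\qquad\|J_i(x_*)-B_{i,0}\|\le\sigma.$$

**Assumption 2.2.** There is $M\le\sigma/r_0$ such that $\|J_i(x)-J_i(x_*)\|\le M\|x-x_*\|$ for all $i$ and all $x$ with $\|x-x_*\|\le r_0$.

These are per-machine, spectral-norm versions of the local conditions in [17]. The condition $\|B_0^{-1}\|\le1$ is a normalization. No bound on the condition number is assumed.

**Definition 2.3 (Protocol).** In each round of a *protocol with bandwidth $kd$*, all machines simultaneously broadcast $kd$ bits each. A message is any measurable function of the sender's map, the public data, the messages of earlier rounds, and shared random numbers. After round $t$, a designated machine outputs $\hat x_t$, which is any measurable function of what it then knows.

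This definition also covers a server that holds no data and has unlimited downlink, because every machine can simulate that server.

**Definition 2.4 (Block Good Broyden's Update [12, 17]).** For $A,B\in\mathbb R^{d\times d}$ and $U$ of full column rank,

$$\text{Block-G-Broyden}(B,A,U)=B+(A-B)U(U^\top U)^{-1}U^\top.$$

If $U$ consists of coordinate vectors, the update copies the corresponding columns of $A$ into $B$.

## 3 The Quantized Block Broyden's Update for Approximating Matrices

To reach the optimal constant, each halving of the estimator's error must cost only one bit per free entry. We achieve this by sending binary digits column by column. A subtractive dither [25] keeps the rounding error small in spectral norm.

The *free entries* of a matrix are all its entries in the general case, and those on or above the diagonal in the symmetric case. Let $D\in\mathcal M$ be a shared random matrix whose free entries are independent and uniform on $[0,1)$. Put $\gamma=\sigma/\sqrt d$.

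**Definition 3.1 (Digit Stream).** Let $A,B\in\mathcal M$ satisfy $\|A-B\|\le2\sigma$, and let $Z=(A-B)/\gamma+D$. For each column $c$, define the following words, where $r$ runs over the free entries of that column.

- The word of level $0$ lists the integers $\lfloor Z_{rc}\rfloor$. Each is written as a sign bit, its absolute value in unary, and a stop bit. The word is padded to $10n$ bits.
- The word of level $j\ge1$ lists the bits $\lfloor2^jZ_{rc}\rfloor\bmod2$.

The stream $\mathcal S(A,B)$ consists of the $d$ words of level $0$ in column order, then those of level $1$, and so on.

Appendix B checks that $10n$ bits suffice at level $0$. The position of each word does not depend on $A$, and level $j$ ends at position $(10+j)nd$.

From the first $N$ bits, a receiver who knows $B$ and $D$ decodes a matrix $B^{[N]}\in\mathcal M$. If no word of column $c$ is complete, the free entries of that column are those of $B$. Otherwise, with $j$ the level of its last complete word,

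$$B^{[N]}_{rc}=B_{rc}+\gamma\Big(2^{-j}\big(\lfloor2^jZ_{rc}\rfloor+\tfrac12\big)-D_{rc}\Big).\tag{3}$$

In the general case, receiving further bits is a block good Broyden's update. The matrix $U$ selects the columns with newly completed words, and their decoded values take the place of $AU$.

**Theorem 3.2.** *Fix $A,B\in\mathcal M$ with $\|A-B\|\le\sigma$. With probability at least $1-e^{-3d}$, all $0\le N\le nd^2$ satisfy*

$$\|B^{[N]}-A\|\le8\sigma\cdot2^{-(\lfloor N/(nd)\rfloor-10)_+}.$$

## 4 The Quantized Block Broyden's Method

### 4.1 Algorithm

Each message is split between the function value and the Jacobian. As the estimator improves, each step gains more bits, so the function value needs a larger share.

Let $8\le k\le d$ and $\delta\in(0,1)$. We use the deterministic schedule

$$\begin{gathered}t_0=\lceil\log(md^2/\delta)\rceil+3,\qquad\lambda_t=(k-8)\big(1-\theta^{(t-t_0)_+}\big),\qquad N_t=\lfloor nd\lambda_t\rfloor,\\ \ell_t=(\lfloor\lambda_t\rfloor-10)_++2,\qquad L_t=\sum_{s=1}^t\ell_s,\qquad\rho_t=2^{-L_t}r_0.\end{gathered}\tag{4}$$

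**Algorithm 1** Quantized Block Broyden's Method

**Input:** the public data, $k$, $\delta$, and the shared dither $D$.

**For** $t=1,2,\dots$

1. Machine $i$ rounds $F_i(x_{t-1})-g_{i,t-1}$ to a nearest point $q_{i,t}$ of $\frac{\rho_t}{2\sqrt d}\mathbb Z^d$. It broadcasts $q_{i,t}$ using $d(\ell_t+5)$ bits, with the code of Appendix C.1.
2. Machine $i$ broadcasts the bits in positions $N_{t-1}+1,\dots,N_t$ of $\mathcal S(J_i(x_{t-1}),B_{i,0})$.
3. All machines decode $B_{i,t}$ by (3) from the $N_t$ stream bits received so far from machine $i$. They set $B_t=\frac1m\sum_iB_{i,t}$.
4. $x_t=x_{t-1}-B_t^{-1}\cdot\frac1m\sum_i(g_{i,t-1}+q_{i,t})$.
5. $g_{i,t}=g_{i,t-1}+q_{i,t}+B_{i,t}(x_t-x_{t-1})$.

If a step is undefined, the machines continue with arbitrary default values. This does not occur on the event of Theorem 4.2.

*Remark.* In the general case, a machine evaluates one function value and at most $k$ Jacobian columns per round, as in [17]. Shrinking quantization grids appear in [19, 27]. Learning the derivative at the solution from compressed messages is the idea of [14, 23], and columns are sent in turn in [18]. What we add is the digit stream and the schedule (4), which together avoid losing a constant factor in the exponent.

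### 4.2 Convergence Analysis

Different parts of the stream are computed at different iterates. The delay $t_0$ ensures that, with high probability, they all agree with the stream of $J_i(x_*)$. The following lemma collects the properties of the schedule.

**Lemma 4.1.** *For $8\le k\le d$ and all $t\ge1$:*

*(a) $N_t-N_{t-1}+d(\ell_t+5)\le kd$;*

*(b) $\ell_t-L_{t-1}\le\min\{2,6-2t\}$;*

*(c) $L_t\ge\max\{2t,\ \Psi_t-(17+2kt_0/d)\,t\}$.*

**Theorem 4.2.** *Suppose Assumptions 2.1 and 2.2 hold with $\sigma\le2^{-8}$, and let $8\le k\le d$. Algorithm 1 is a protocol with bandwidth $kd$. With probability at least $1-\delta-me^{-3d}$, every $B_t$ is nonsingular and, for all $t\ge1$,*

$$\|x_t-x_*\|\le r_0\cdot2^{-\max\{2t,\ \Psi_t-(17+2kt_0/d)t\}}.$$

## 5 The Lower Bound

An affine map is a $d$-dimensional plane in $\mathbb R^{2d}$, namely its graph. Solving an affine system held by two machines amounts to intersecting two such planes. We show that one machine's knowledge of the intersection is limited by what the other knew one round earlier, together with the total number of bits that the other has sent. This alternation resembles pointer chasing [20]. The quantitative step comes from integral geometry.

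### 5.1 Volumes of Plane Sections

Identify $(x,y)\in\mathbb R^{2d}$ with $x+\mathrm iy\in\mathbb C^d$, keeping the real inner product. A real $d$-dimensional subspace $V$ is *Lagrangian* if $V\perp\mathrm iV$. The graph of a matrix is Lagrangian exactly when the matrix is symmetric.

In the general case, let $\mathcal G$ be the set of all $d$-dimensional subspaces. In the symmetric case, let it be the set of Lagrangian subspaces. Let $\mathrm dV$ be the probability measure on $\mathcal G$ that is invariant under $O(2d)$ or $U(d)$, respectively.

**Theorem 5.1.** *There is an absolute constant $C_0\ge1$ such that, in both cases, every bounded Borel set $E\subset\mathbb R^{2d}$ satisfies*

$$\int_{\mathcal G}|E\cap V|^{2n}\,\mathrm dV\le\big(C_0^d\,|E|\big)^n.$$

The general case is the known Busemann–Straus–Grinberg inequality [4, 9, 13]. We are not aware of a reference for the Lagrangian case, which we prove by induction on $d$.

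**Lemma 5.2.** *Let $C_1=2^{12}C_0$. For every $\nu>0$ there is a probability measure $\mu$ on $\{A\in\mathcal M:\|A\|\le\nu\}$ such that every bounded Borel set $E\subset\mathbb R^{2d}$ satisfies*

$$\int\big|\{x:(x,Ax)\in E\}\big|^{2n}\,\mathrm d\mu(A)\le\big((C_1/\nu)^d|E|\big)^n.$$

### 5.2 Analysis for Arbitrary Protocols

Take $\nu=\sigma/m$. Let $\Omega$ be the set of pairs $w=(A,a)$ with $A\in\mathcal M$, $\|A\|\le\nu$ and $\|a\|\le\nu r_0$. Under the distribution $P$ on $\Omega$, the matrix $A$ has law $\mu$, and $a$ is independent and uniform in its ball. That ball has volume $v_0=\omega_d(\nu r_0)^d$.

For a Borel set $R\subset\Omega$ with $P(R)>0$, define

$$f_R(x,y)\overset{\rm def}=\frac1{v_0P(R)}\int\mathbf 1_R(A,y-Ax)\,\mathrm d\mu(A).\tag{5}$$

This is the density of $Ax+a$ at $y$, given $w\in R$. It is large when knowing $R$ determines the value at $x$ accurately. The next lemma limits where this can happen. In the general case it is a form of the plane transform estimates of Drury, Christ and Schneider [5, 8, 24].

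**Lemma 5.3.** *For every such $R$ and every real $h$,*

$$\iint_{\{f_R>2^h/v_0\}}f_R(x,y)\,\mathrm dx\,\mathrm dy\le v_0\,(C_1/\nu)^d\,P(R)^{-1/n}\,2^{-h/\theta}.$$

We apply this lemma once for each round and each of the first two machines.

**Theorem 5.4.** *There is an absolute constant $C$ with the following property. Let $d,m\ge2$, $k\ge1$, $r_0>0$ and $\sigma\in(0,1/2]$. In either case, every protocol with bandwidth $kd$ has an affine instance, satisfying Assumptions 2.1 and 2.2 with $B_{i,0}=I$, on which*

$$\|\hat x_t-x_*\|>r_0\Big(\frac\sigma{Cm}\Big)^{t+1}2^{-\Psi_t}\qquad\text{for all }t\ge1$$

*with probability at least $1-2^{-d}$.*

Now fix $\sigma=2^{-8}$. Let $\mathcal E_t$ be the infimum of all $\epsilon$ for which some protocol with bandwidth $kd$ achieves $\|\hat x_t-x_*\|\le\epsilon r_0$ with probability at least $1/2$ on every instance satisfying Assumptions 2.1 and 2.2.

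**Corollary 5.5.** *If $8\le k\le d/\log(md)$, then in both cases and for all $t\ge1$,*

$$\max\{2t,\ \Psi_t-23t\}\ \le\ \log(1/\mathcal E_t)\ \le\ \Psi_t+\mathcal O(t\log m).$$

## 6 Discussion

The exponent (2) is the solution of the budget equation

$$d\,\Psi_t+nd\,(\Psi_t-\Psi_{t-1})=kd\,t,\qquad\Psi_0=0.\tag{6}$$

The right side is the number of bits a machine has sent. The first term on the left pays for $d$ function values at the current accuracy. The second pays for $nd$ Jacobian entries at the accuracy of the current contraction factor. Theorem 5.4 says that, up to the linear term, no use of secant information, Krylov subspaces or exact local solves avoids these two payments. Table 2 lists the resulting regimes.

**Table 2:** The optimal number of correct bits $\log(1/\mathcal E_t)$, for fixed $m$ and $8\le k\le d/\log(md)$.

| Rounds | General Jacobians | Symmetric Jacobians |
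|---|---|---|
| $t=\mathcal O(d/k)$ | $\Theta(t)$ | $\Theta(t)$ |
| $d/k\ll t\ll d$ | $(1+o(1))\,kt^2/(2d)$ | $(1+o(1))\,kt^2/d$ |
| $t\gg d$ and $k\gg1$ | $(1+o(1))\,kt$ | $(1+o(1))\,kt$ |

The middle row can be inverted. When $d/k\ll\log(1/\epsilon)\ll kd$, relative accuracy $\epsilon$ takes $(1+o(1))\sqrt{2n\log(1/\epsilon)/k}$ rounds.

**Comparison with [17].** The block good Broyden's method of [17] uses $k$ exact columns per iteration. In the middle regime, Algorithm 1 obtains an exponent of the same order with about one bit per column entry. Conversely, any distributed method that sends $k+1$ vectors of $b$-bit numbers per round guarantees at most $\mathcal O(bkt^2/d+t\log m)$ correct bits under our assumptions.

The hard instances also meet the Frobenius-norm initial condition of [17] if $\sigma$ is a small multiple of $1/\sqrt d$. The linear term in the lower bound then becomes $\mathcal O(t\log(md))$. Our lower bound concerns transmitted bits, and does not restrict a single machine working in exact arithmetic.

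## 7 Conclusion

For a fixed number of machines and $8\le k\le d/\log(md)$, we have determined the optimal local exponent at bandwidth $kd$ up to an additive $\mathcal O(t)$, for both general and symmetric Jacobians. A quantized block Broyden's method attains it.

The coefficient of the linear term, and its dependence on $m$, remain open. It would also be interesting to know for which other spaces of Jacobians, such as those with a fixed sparsity pattern, equation (6) gives the optimal rate.

## References

[1] F. Alimisis, P. Davies, and D. Alistarh. Communication-efficient distributed optimization with quantized preconditioners. *ICML*, 2021.

[2] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[3] C. G. Broyden. A class of methods for solving nonlinear simultaneous equations. *Mathematics of Computation*, 19, 1965.

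[4] H. Busemann and E. G. Straus. Area and normality. *Pacific Journal of Mathematics*, 10, 1960.

[5] M. Christ. Estimates for the $k$-plane transform. *Indiana University Mathematics Journal*, 33, 1984.

[6] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[8] S. W. Drury. Generalizations of Riesz potentials and $L^p$ estimates for certain $k$-plane transforms. *Illinois Journal of Mathematics*, 28, 1984.

[9] R. J. Gardner. The dual Brunn–Minkowski theory for bounded Borel sets: dual affine quermassintegrals and inequalities. *Advances in Mathematics*, 216, 2007.

[10] D. M. Gay. Some convergence properties of Broyden's method. *SIAM Journal on Numerical Analysis*, 16, 1979.

[11] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.

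[12] R. M. Gower and P. Richtárik. Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms. arXiv:1602.01768, 2016.

[13] E. L. Grinberg. Isoperimetric inequalities and identities for $k$-dimensional cross-sections of convex bodies. *Mathematische Annalen*, 291, 1991.

[14] R. Islamov, X. Qian, and P. Richtárik. Distributed second order methods with fast rates and compressed communication. *ICML*, 2021.

[15] E. H. Lieb and M. Loss. *Analysis*, second edition. American Mathematical Society, 2001.

[16] C. Liu, C. Chen, and L. Luo. Symmetric rank-$k$ methods. arXiv:2303.16188, 2023.

[17] C. Liu, C. Chen, L. Luo, and J. C. S. Lui. Block Broyden's methods for solving nonlinear equations. *NeurIPS*, 2023.

[18] C. Liu, L. Chen, L. Luo, and J. C. S. Lui. Communication efficient distributed Newton method with fast convergence rates. *KDD*, 2023.

[19] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li. On maintaining linear convergence of distributed learning and optimization under limited communication. *IEEE Transactions on Signal Processing*, 68, 2020.

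[20] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22, 1993.

[21] E. R. Obzherin, R. M. Mozhaev, A. V. Gasnikov, M. Takáč, A. D. Agafonov, and D. I. Kamzolov. Certified residual quasi-Newton methods for distributed variational inequalities. arXiv:2609.22481, 2026.

[22] A. Rodomanov and Y. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM Journal on Optimization*, 31, 2021.

[23] M. Safaryan, R. Islamov, X. Qian, and P. Richtárik. FedNL: making Newton-type methods applicable to federated learning. *ICML*, 2022.

[24] R. Schneider. Inequalities for random flats meeting a convex body. *Journal of Applied Probability*, 22, 1985.

[25] L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 12, 1964.

[26] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

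[27] J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 3, 1987.

[28] S. S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. *SODA*, 2020.

[29] H. Ye, D. Lin, and Z. Zhang. Greedy and random Broyden's methods with explicit superlinear convergence rates in nonlinear equations. arXiv:2110.08572, 2021.

## A Useful Lemmas

We use two published inequalities.

**Lemma A.1** (Busemann–Straus–Grinberg [4, 13]; see [9] for Borel sets). *Let $1\le j<N$, and let $E\subset\mathbb R^N$ be a bounded Borel set. For the invariant probability measure on $j$-dimensional subspaces,*

$$\int|E\cap V|^N\,\mathrm dV\le\frac{\omega_j^N}{\omega_N^j}\,|E|^j.$$

**Lemma A.2** (Riesz; [15, Theorem 3.7]). *For Borel sets $S_1,S_2,S_3\subset\mathbb R^d$ of finite measure, the integral*

$$\iint\mathbf 1_{S_1}(u)\,\mathbf 1_{S_2}(v)\,\mathbf 1_{S_3}(u+v)\,\mathrm du\,\mathrm dv$$

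*does not decrease when the three sets are replaced by centered balls of the same volumes.*

Stirling's formula, applied to $\omega_j=\pi^{j/2}/\Gamma(j/2+1)$, gives

$$\omega_j=2^{\pm\mathcal O(j)}j^{-j/2},\qquad\omega_{j-1}/\omega_j=\mathcal O(\sqrt j).\tag{7}$$

**Lemma A.3.** *Let $X\in\mathcal M$ have independent free entries with mean zero, each lying in a fixed interval of length at most $1$. Then $\|X\|\le6\sqrt d$ with probability at least $1-e^{-4.6d}$.*

*Proof.* For unit vectors $u,v$, the quantity $u^\top Xv$ is a linear combination of the free entries whose squared coefficients sum to at most $2$. Hoeffding's inequality gives $\mathbb P(u^\top Xv>3\sqrt d)\le e^{-9d}$. The unit sphere has a $1/4$-net with at most $9^d$ points, and $\|X\|$ is at most twice the maximum of $u^\top Xv$ over pairs from this net. Finally, $81^de^{-9d}\le e^{-4.6d}$. ∎

**Lemma A.4.** *For $t\ge1$, we have $\Psi_t=\theta(\Psi_{t-1}+kt/n)$ and $\Psi_t-\Psi_{(t-t_0)_+}\le2kt_0t/d$.*

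*Proof.* By (2), $\Psi_t-\Psi_{t-1}=k(1-\theta^t)$ and $\Psi_t+nk(1-\theta^t)=kt$. This gives (6), which is equivalent to the first claim. For the second, the difference is a sum of at most $t_0$ terms $k(1-\theta^s)$ with $s\le t$. Each is at most $kt/(n+1)\le2kt/d$. ∎

## B The Proof of Section 3

We first check the length of a level-0 word. A column of $(A-B)/\gamma$ has Euclidean norm at most $2\sqrt d$, and hence $\ell_1$-norm at most $2d$. Therefore $\sum_r|\lfloor Z_{rc}\rfloor|\le3d$. With sign and stop bits, the word has at most $5d\le10n$ bits.

### B.1 The Proof of Theorem 3.2

*Proof.* By (3), a free entry decoded at level $j$ has error

$$\gamma2^{-j}\big(\tfrac12-(2^jZ_{rc}\bmod1)\big).$$

Since $D_{rc}$ is uniform on $[0,1)$ and $2^j$ is an integer, this error is uniform on a centered interval of length $\gamma2^{-j}$. The errors of different free entries are independent.

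Let $j=\lfloor N/(nd)\rfloor-10$. If $j\ge0$, every free entry is decoded at level at least $j$. Lemma A.3 then gives $\|B^{[N]}-A\|\le6\sqrt d\,\gamma2^{-j}=6\sigma2^{-j}$, except with probability $e^{-4.6d}$.

If $j<0$, the complete words are the level-0 words of an initial set of columns. Let $\Pi$ be the coordinate projector onto these columns. The decoded entries contribute at most $6\sigma$, with the same exceptional probability. The other entries contribute $(B-A)(I-\Pi)$ in the general case, and $(B-A)-\Pi(B-A)\Pi$ in the symmetric case. Both have norm at most $2\sigma$, so the total is at most $8\sigma$.

The first $nd^2$ bits meet at most $d$ levels, so they contain at most $d^2$ complete words. A union bound over the number of complete words gives failure probability at most $d^2e^{-4.6d}\le e^{-3d}$. ∎

## C The Proof of Section 4

### C.1 The Code for Function Values

Suppose $\|F_i(x_{t-1})-g_{i,t-1}\|\le\rho_{t-1}$, and write $q_{i,t}=\frac{\rho_t}{2\sqrt d}z$ with $z\in\mathbb Z^d$. Then $\|z\|_1\le2d\cdot2^{\ell_t}+d/2$.

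We use a Rice code. For each coordinate, send its sign, the lowest $\ell_t$ bits of $|z_r|$, the number $\lfloor|z_r|/2^{\ell_t}\rfloor$ in unary, and a stop bit. The length is at most

$$d(\ell_t+2)+2^{-\ell_t}\|z\|_1\le d(\ell_t+5).$$

### C.2 The Proof of Lemma 4.1

*Proof.* (a) For $t>t_0$ we have $n(\lambda_t-\lambda_{t-1})+\lambda_t=k-8$. For $t\le t_0$ the same expression is zero. Since $\ell_t\le\lambda_t+2$,

$$N_t-N_{t-1}+d(\ell_t+5)\le d\big[n(\lambda_t-\lambda_{t-1})+\lambda_t+7\big]+1\le kd.$$

(b) For $t=1$, use $\ell_1=2$ and $L_0=0$. For $t\ge2$, we have $\lambda_t-\lambda_{t-1}\le k/(n+1)\le2$, so $\ell_t\le\ell_{t-1}+2$. Since every $\ell_s\ge2$,

$$\ell_t-L_{t-1}\le2-L_{t-2}\le6-2t\le2.$$

(c) The bound $L_t\ge2t$ follows from $\ell_s\ge2$. Also $\ell_s\ge\lambda_s-9$, and $\sum_{s\le t}\lambda_s\ge\Psi_{(t-t_0)_+}-8t$. Now apply Lemma A.4. ∎

### C.3 The Proof of Theorem 4.2

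*Proof.* The bandwidth claim is Lemma 4.1(a). Put $Z_i(x)=(J_i(x)-B_{i,0})/\gamma+D$. We use two events that depend only on $D$ and the instance.

**The good events.** The first is that Theorem 3.2 holds for each pair $(J_i(x_*),B_{i,0})$. It fails with probability at most $me^{-3d}$.

The second is that, for all $i$ and all $t>t_0$, each free entry of $Z_i(x_*)$ has distance greater than $\sqrt d\,2^{-L_{t-1}}$ from the grid $2^{-(\ell_t-1)}\mathbb Z$. Each entry is uniform modulo $1$. By Lemma 4.1(b), this event fails with probability at most

$$\sum_{t>t_0}md^2\sqrt d\,2^{\ell_t-L_{t-1}}\le\frac{64}3\,md^{5/2}4^{-t_0}\le\delta.$$

On both events, we prove by induction that the $N_t$ stream bits sent by machine $i$ are a prefix of $\mathcal S(J_i(x_*),B_{i,0})$, and that

$$\|x_t-x_*\|\le\rho_t,\qquad\|F_i(x_t)-g_{i,t}\|\le\rho_t\quad\text{for all }i.\tag{8}$$

For $t=0$, this is Assumption 2.1. Assume the claims for $t-1$.

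**The messages.** Appendix C.1 shows that step 1 is defined. Its rounding error satisfies

$$\|g_{i,t-1}+q_{i,t}-F_i(x_{t-1})\|\le\rho_t/4.\tag{9}$$

Step 2 is defined because $\|J_i(x_{t-1})-B_{i,0}\|\le2\sigma$. No stream bits are sent if $t\le t_0$.

If $t>t_0$, then $N_t\le nd(\lfloor\lambda_t\rfloor+1)$, so the bits sent have level at most $\ell_t-1$. The entries of $Z_i(x_{t-1})-Z_i(x_*)$ have absolute value at most $M\rho_{t-1}/\gamma\le\sqrt d\,2^{-L_{t-1}}$. By the second event,

$$\lfloor2^jZ_i(x_{t-1})\rfloor=\lfloor2^jZ_i(x_*)\rfloor\quad\text{entrywise, for }0\le j\le\ell_t-1.$$

This proves the prefix claim.

**The estimators.** Since $N_t\le nd^2$, the first event gives $\|B_{i,t}-J_i(x_*)\|\le32\sigma2^{-\ell_t}$. Lemma 4.1(b) gives $M\rho_{t-1}\le\sigma2^{-L_{t-1}}\le4\sigma2^{-\ell_t}$. Hence

$$\|B_{i,t}-J_i(x)\|\le36\sigma2^{-\ell_t}\le2^{-\ell_t}/4\qquad\text{whenever }\|x-x_*\|\le\rho_{t-1}.\tag{10}$$

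Moreover, $\|B_t-B_0\|\le9\sigma\le1/2$, so $\|B_t^{-1}\|\le2$.

**The step.** Let $\hat g=\frac1m\sum_i(g_{i,t-1}+q_{i,t})$. Then

$$x_t-x_*=B_t^{-1}\Big[\big(B_t(x_{t-1}-x_*)-F(x_{t-1})+F(x_*)\big)+\big(F(x_{t-1})-\hat g\big)\Big].$$

The first term in the bracket has norm at most $\rho_t/4$, by (10) and the mean value inequality. So does the second, by (9). Thus $\|x_t-x_*\|\le\rho_t$.

The segment from $x_{t-1}$ to $x_t$ therefore lies in the ball of (10), and its length is at most $2\rho_{t-1}$. Step 5 gives

$$\|F_i(x_t)-g_{i,t}\|\le\rho_t/4+(2^{-\ell_t}/4)\cdot2\rho_{t-1}\le\rho_t.$$

This proves (8). Lemma 4.1(c) completes the proof. ∎

## D The Proof of Section 5.1

### D.1 The Proof of Theorem 5.1

*Proof.* In the general case, apply Lemma A.1 with $N=2d$ and $j=d$. By (7), $\omega_d^2/\omega_{2d}\le2^{\mathcal O(d)}$, which gives the claim.

For the symmetric case, let $K_d$ be the best constant in

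$$\int|E\cap V|^{d+1}\,\mathrm dV\le K_d\,|E|^{(d+1)/2},\tag{11}$$

where $V$ runs over the Lagrangian subspaces of $\mathbb C^d$ and $E$ over the bounded Borel sets. For $d=1$, every line through the origin is Lagrangian, so Lemma A.1 gives $K_1\le4/\pi$. We show that $K_d\le2^{\mathcal O(d)}K_{d-1}$ for $d\ge2$. Multiplying these bounds gives $K_d\le C_0^{d(d+1)/2}$, as required.

**Step 1: most chords are short.** Let $S\subset\mathbb R^d$ be a bounded Borel set with $|S|>0$, and put

$$\chi(u,v)=|\{s\in\mathbb R:v+su\in S\}|.$$

Then

$$\iint_{S\times S}\chi(u,v)\,\mathrm du\,\mathrm dv=\int_{\mathbb R}\iint\mathbf 1_S(u)\mathbf 1_S(v)\mathbf 1_S(v+su)\,\mathrm du\,\mathrm dv\,\mathrm ds.$$

For each $s\ne0$, substitute $u'=su$ and apply Lemma A.2. It follows that the mean of $\chi$ on $S\times S$ is at most its mean for a centered ball. By scaling, we may take the unit ball.

There $\chi(u,v)=2\sqrt{1-\|v_\perp\|^2}/\|u\|$, where $v_\perp$ is the component of $v$ orthogonal to $u$. For independent uniform $u,v$,

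$$\mathbb E\big[1-\|v_\perp\|^2\,\big|\,u\big]=\frac3{d+2},\qquad\mathbb E\|u\|^{-1}=\frac d{d-1}\le2.$$

So the mean of $\chi$ is at most $7/\sqrt d$.

Let $\tau=14/\sqrt d$ and $S_u=\{v\in S:\chi(u,v)\le\tau\}$. Markov's inequality gives $\int_S|S_u|\,\mathrm du\ge|S|^2/2$. Jensen's inequality then gives

$$|S|^{d+1}\le2^d\int_S|S_u|^d\,\mathrm du.\tag{12}$$

This also holds if $|S|=0$.

**Step 2: fixing one vector of the subspace.** For $u\ne0$, let $H_u=(\mathbb Cu)^\perp\cong\mathbb C^{d-1}$. The Lagrangian subspaces containing $u$ are the spaces $\mathbb Ru\oplus V'$ with $V'$ Lagrangian in $H_u$.

The real span $V$ of the columns of a Haar unitary matrix is a uniform Lagrangian subspace. Given $V$, the first column is uniform on the unit sphere of $V$. The first column is also uniform on the unit sphere of $\mathbb C^d$, and given that column, the other columns span a uniform $V'$. Polar coordinates in $V$ and in $\mathbb C^d$ therefore give, for Borel $\Phi\ge0$,

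$$\int\!\!\int_V\Phi(u,V)\,\mathrm du\,\mathrm dV=\frac{\omega_d}{2\omega_{2d}}\int_{\mathbb C^d}\|u\|^{-d}\int\Phi(u,\mathbb Ru\oplus V')\,\mathrm dV'\,\mathrm du.\tag{13}$$

**Step 3: the induction hypothesis.** For $z\in H_u$, define

$$\phi_u(z)=|\{s\in\mathbb R:z+su\in E\}|,\qquad\bar\phi_u=\phi_u\mathbf 1_{\{\phi_u\le\tau\}}.$$

The real hyperplane $(\mathrm iu)^\perp$ equals $\mathbb Ru\oplus H_u$. Hence

$$\psi(u)\overset{\rm def}=\int_{H_u}\phi_u=\frac{|E\cap(\mathrm iu)^\perp|}{\|u\|}.$$

If $V=\mathbb Ru\oplus V'$ and $S=E\cap V$, then $|S_u|=\|u\|\int_{V'}\bar\phi_u$.

Write $\bar\phi_u=\int_0^\tau\mathbf 1_{\{\bar\phi_u>s\}}\,\mathrm ds$. These level sets are bounded Borel subsets of $H_u$. Minkowski's integral inequality, (11) in dimension $d-1$, and the Cauchy–Schwarz inequality give

$$\left(\int\Big(\int_{V'}\bar\phi_u\Big)^d\mathrm dV'\right)^{1/d}\le K_{d-1}^{1/d}\int_0^\tau|\{\bar\phi_u>s\}|^{1/2}\,\mathrm ds\le K_{d-1}^{1/d}\big(\tau\psi(u)\big)^{1/2}.$$

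Apply (12) to each $S=E\cap V$, and then use (13). The powers of $\|u\|$ cancel, and we obtain

$$\int|E\cap V|^{d+1}\,\mathrm dV\le2^d\,\frac{\omega_d}{2\omega_{2d}}\,K_{d-1}\,\tau^{d/2}\int_E\psi(u)^{d/2}\,\mathrm du.\tag{14}$$

**Step 4: hyperplane sections.** The function $\psi$ is homogeneous of degree $-1$. Hence $|\{\psi^{d/2}>s\}|=Ws^{-4}$, where $W=\omega_{2d}\,\mathbb E[\psi(\xi)^{2d}]$ and $\xi$ is uniform on the unit sphere of $\mathbb C^d$. Lemma A.1 with $N=2d$ and $j=2d-1$, followed by (7), gives

$$W\le\omega_{2d}^2\Big(\frac{\omega_{2d-1}}{\omega_{2d}}\Big)^{2d}|E|^{2d-1}\le2^{\mathcal O(d)}d^{-d}\,|E|^{2d-1}.$$

Therefore

$$\int_E\psi^{d/2}\le\int_0^\infty\min\{|E|,Ws^{-4}\}\,\mathrm ds=\tfrac43W^{1/4}|E|^{3/4}\le2^{\mathcal O(d)}d^{-d/4}\,|E|^{(d+1)/2}.$$

In (14), we have $\omega_d/\omega_{2d}\le2^{\mathcal O(d)}d^{d/2}$ and $\tau^{d/2}\le2^{\mathcal O(d)}d^{-d/4}$. The three powers of $d$ cancel, so $K_d\le2^{\mathcal O(d)}K_{d-1}$. ∎

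### D.2 The Proof of Lemma 5.2

*Proof.* The substitution $y\mapsto y/\nu$ multiplies $|E|$ by $\nu^{-d}$, so it suffices to treat $\nu=1$.

Give $\mathcal G$ the metric $\|\Pi_V-\Pi_{V'}\|$, where $\Pi_V$ is the orthogonal projector onto $V$. These projectors lie in the unit ball of a normed space of dimension $d(2d+1)\le3d^2$. By the volume bound for separated sets, $\mathcal G$ is covered by at most $(1+2\sqrt2)^{3d^2}\le2^{6d^2}$ closed balls of radius $1/\sqrt2$ centered in $\mathcal G$.

The group acts transitively by isometries, so all such balls have the same measure. In particular, the ball $\mathcal B$ centered at $V_0=\mathbb R^d\times\{0\}$ has measure at least $2^{-6d^2}\ge2^{-12dn}$.

If $V\in\mathcal B$ and $z=(x,y)\in V$, then

$$\|y\|=\|(\Pi_V-\Pi_{V_0})z\|\le\|z\|/\sqrt2.$$

Thus $\|y\|\le\|x\|$, and $V$ is the graph of some $A\in\mathcal M$ with $\|A\|\le1$. Let $\mu$ be the law of this matrix when $V$ is conditioned to lie in $\mathcal B$.

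Projection does not increase volume, so $|\{x:(x,Ax)\in E\}|\le|E\cap V|$. The claim follows from Theorem 5.1, with the extra factor $2^{12dn}$ from the conditioning. ∎

## E The Proof of Section 5.2

### E.1 The Proof of Lemma 5.3

*Proof.* For a bounded Borel set $E$, write $E_{A,a}=\{x:(x,Ax+a)\in E\}$. If $z=(x,Ax+a)$, then $|E_{A,a}|=|(E-z)_{A,0}|$. For fixed $A$, the map $(x,a)\mapsto z$ preserves volume. Extending the integral over $a$ to all of $\mathbb R^d$ and using Lemma 5.2, we obtain

$$\begin{aligned}\int|E_{A,a}|^{2n+1}\,\mathrm dP&\le\frac1{v_0}\iiint\mathbf 1_E(x,Ax+a)\,|E_{A,a}|^{2n}\,\mathrm dx\,\mathrm da\,\mathrm d\mu(A)\\&=\frac1{v_0}\int_E\int|(E-z)_{A,0}|^{2n}\,\mathrm d\mu(A)\,\mathrm dz\ \le\ \frac{(C_1/\nu)^{dn}}{v_0}\,|E|^{n+1}.\end{aligned}\tag{15}$$

Now take a bounded Borel set $E\subset\{f_R>2^h/v_0\}$, and put $Q=\iint_Ef_R$. This number is finite because $f_R$ is bounded, and $|E|\le v_02^{-h}Q$.

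By (5), $Q$ is the conditional mean of $|E_{A,a}|$ given $R$. Jensen's inequality and (15) give

$$Q^{2n+1}\le\frac{(C_1/\nu)^{dn}}{v_0P(R)}\big(v_02^{-h}Q\big)^{n+1}.$$

Hence $Q\le v_0(C_1/\nu)^dP(R)^{-1/n}2^{-h/\theta}$. Let $E$ increase to the whole level set. ∎

### E.2 The Proof of Theorem 5.4

*Proof.* **Step 1: the random instance.** Let $w_1=(A_1,a_1)$ and $w_2=(A_2,a_2)$ be independent with law $P$. Set

$$F_i(x)=x+m(A_ix+a_i)\quad(i=1,2),\qquad F_i(x)=x\quad(i\ge3),$$

with $x_0=0$, $g_{i,0}=0$ and $B_{i,0}=I$. Then $F(x)=(I+A_1+A_2)x+a_1+a_2$. Since $2\nu\le1/2$, we have

$$\|x_*\|\le\frac{2\nu r_0}{1-2\nu}\le r_0,\qquad\|F_i(0)\|\le\sigma r_0,\qquad\|J_i-I\|\le\sigma.$$

So both assumptions hold, with $M=0$.

It suffices to prove the probability bound for a deterministic protocol on this random instance. Averaging over the shared randomness then yields one fixed instance for a randomized protocol.

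**Step 2: two density bounds.** Put $y_i=A_ix_*+a_i$ for $i=1,2$, so that $x_*=-y_1-y_2$. For fixed $A_1,A_2$, we have $a_i=y_i+A_i(y_1+y_2)$. This linear bijection from $(y_1,y_2)$ to $(a_1,a_2)$ has determinant $\det(I+A_1+A_2)$, whose absolute value is at most $2^d$.

Integrating over $A_1,A_2$, we find that given $(w_1,w_2)\in R_1\times R_2$, the pair $(y_1,y_2)$ has density at most

$$2^df_{R_1}(x,y_1)\,f_{R_2}(x,y_2),\qquad x=-y_1-y_2.\tag{16}$$

Similarly, $a_1=-(I+A_1+A_2)x_*-a_2$. So for fixed $w_2$, and given $w_1\in R_1$, the root $x_*$ has density at most

$$2^df_{R_1}(x,\,-x-A_2x-a_2).\tag{17}$$

At $x=x_*$, the second argument in (17) equals $y_1$.

**Step 3: rectangles.** Given the transcript of the first $s$ rounds, let $R_{i,s}$ be the set of inputs $w_i$ for which machine $i$ would send each of its recorded messages in response to the recorded earlier ones. Put $R_{i,0}=\Omega$. We ignore transcripts of probability zero.

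Machines $3,\dots,m$ have fixed inputs, so the transcript occurs exactly on $R_{1,s}\times R_{2,s}$. The partial transcript consisting of the first $s-1$ rounds and the $s$-th message of machine 1 occurs exactly on $R_{1,s}\times R_{2,s-1}$.

Let $\eta_s=2^{-d-s-3}$, and call $R_{i,s}$ *small* if $P(R_{i,s})<\eta_s2^{-kds}$. For fixed $w_2$, the transcript is determined by the messages of machine 1, so at most $2^{kds}$ transcripts are possible. Each has conditional probability $P(R_{1,s})$. The same holds with the machines exchanged. Therefore

$$\mathbb P(R_{i,s}\text{ is small})\le\eta_s,\qquad i=1,2.\tag{18}$$

**Step 4: one round.** Define $h_0=0$ and

$$h_s=\theta\Big[h_{s-1}+\frac{kds}n+d\log\frac{2C_1}\nu\Big]+\log\frac1{\eta_s}.\tag{19}$$

Let $G_{i,s}$ be the event $f_{R_{i,s}}(x_*,y_i)\le2^{h_s}/v_0$. By (5), $G_{1,0}$ and $G_{2,0}$ always hold.

Condition on a partial transcript as in Step 3 for which $R_{1,s}$ is not small. Apply (16) to $R_{1,s}\times R_{2,s-1}$. On $G_{2,s-1}$, the last factor in (16) is at most $2^{h_{s-1}}/v_0$. The substitution $(y_1,y_2)\mapsto(x,y_1)$ preserves volume. By Lemma 5.3, the conditional probability of $G_{2,s-1}\setminus G_{1,s}$ is at most

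$$\begin{aligned}2^d\,\frac{2^{h_{s-1}}}{v_0}\iint_{\{f_{R_{1,s}}>2^{h_s}/v_0\}}f_{R_{1,s}}&\le2^{h_{s-1}}\Big(\frac{2C_1}\nu\Big)^d\Big(\frac{2^{kds}}{\eta_s}\Big)^{1/n}2^{-h_s/\theta}\\&=\eta_s.\end{aligned}$$

The equality follows from (19) and $1/\theta=1+1/n$.

With (18), we get $\mathbb P(G_{2,s-1}\setminus G_{1,s})\le2\eta_s$. By symmetry, $\mathbb P(G_{1,s-1}\setminus G_{2,s})\le2\eta_s$. Considering the first round in which one of the events fails gives

$$\mathbb P(\text{some }G_{i,s}\text{ fails})\le4\sum_{s\ge1}\eta_s.\tag{20}$$

**Step 5: the output.** By the symmetry between machines 1 and 2, we may assume that the designated machine is not machine 1. Then $\hat x_t$ is determined by $w_2$ and the transcript of $t$ rounds. Given these, $w_1$ has law $P$ conditioned on $R_{1,t}$. By (17),

$$\mathbb P\big(G_{1,t}\text{ and }\|\hat x_t-x_*\|\le\epsilon_t\big)\le2^d\,\frac{2^{h_t}}{v_0}\,\omega_d\epsilon_t^d=2^{d+h_t}\Big(\frac{\epsilon_t}{\nu r_0}\Big)^d.$$

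Choose $\epsilon_t$ so that the right side equals $\eta_t$. By (20), $\|\hat x_t-x_*\|>\epsilon_t$ holds for all $t\ge1$, except with probability at most $5\sum_{s\ge1}\eta_s<2^{-d}$.

**Step 6: solving the recurrence.** By Lemma A.4, $d\Psi_s=\theta(d\Psi_{s-1}+kds/n)$. Subtract this from (19). Using $\sum_{s\le t}\theta^{t-s}\le\min\{t,n+1\}$, $n\le d$ and $d\ge2$, we obtain

$$h_t-d\Psi_t\le\sum_{s=1}^t\theta^{t-s}\Big[d\log\frac{2C_1}\nu+d+3+s\Big]\le dt\Big[\log\frac{2C_1}\nu+4\Big].$$

Consequently,

$$\log\frac{\nu r_0}{\epsilon_t}=\frac{h_t}d+2+\frac{t+3}d\le\Psi_t+t\Big[\log\frac{2C_1}\nu+8\Big].$$

Thus $\epsilon_t\ge r_0(\nu/C)^{t+1}2^{-\Psi_t}$ with $C=512C_1$. Since $\nu=\sigma/m$, the theorem follows. ∎

### E.3 The Proof of Corollary 5.5

*Proof.* Since $2^{-d}<1/2$, Theorem 5.4 with $\sigma=2^{-8}$ gives

$$\log(1/\mathcal E_t)\le\Psi_t+(t+1)\log(256\,Cm).$$

For the other direction, apply Theorem 4.2 with $\delta=1/4$. The hypothesis implies $d\ge8\log(md)\ge16$. Hence $me^{-3d}\le1/4$, and the success probability is at least $1/2$.

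Also $\log(md)\ge5$, so $t_0\le2\log(md)+5\le3\log(md)$. Therefore $2kt_0/d\le6$, and Theorem 4.2 gives $\log(1/\mathcal E_t)\ge\max\{2t,\Psi_t-23t\}$. ∎
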